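# The Laws of Behavioral Distance for Compositions of Finite Fuzzy-Transition Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—Cao, Wang, Sun, and Chen proved that the parallel composition and the product of fuzzy-transition systems are non-expansive for their behavioral distance. We ask what else these operators guarantee, and answer the question for finite systems whose transitions lead to nonempty fuzzy sets. For either operator, a pseudo-ultrametric on the nonempty multisets of $k$ components is the behavioral distance between their compositions in some such system if and only if it takes finitely many values, is non-expansive, and obeys one further law: adding more components never brings a composition closer to what it originally was. Deterministic systems suffice for the realization. This yields a complete and decidable method for inferring distance bounds between compositions from finitely many such bounds. It also determines which sequences occur as the distance between $n$ copies of one state and $n$ copies of another. Such a sequence can oscillate with any period.

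## I. INTRODUCTION

Compositional verification derives facts about a large system from facts about its parts. For fuzzy-transition systems (FTSs), Cao *et al.* [1] defined a pseudo-ultrametric $d_f$ that vanishes exactly on bisimilar states, and proved that parallel composition and product are non-expansive. Writing either operator as juxtaposition, their result is

$$d_f(s_1s_2,\,t_1t_2)\le d_f(s_1,t_1)\vee d_f(s_2,t_2).$$

The right-hand side is a maximum and not a sum, so the bound does not deteriorate as components are added. For example, $d_f(s^n,t^n)\le d_f(s,t)$ for every number $n$ of copies. It is therefore natural to study all compositions of $k$ given components at once. Which pseudo-ultrametric spaces do they form? Does every valid inference about them follow from non-expansiveness? Must $d_f(s^n,t^n)$ converge?

We answer these questions for finite FTSs whose transitions lead to nonempty fuzzy sets. Both operators satisfy

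$$d_f(x,xy)\le d_f(x,xyz),$$

which does not follow from non-expansiveness. Our main result, Theorem 3, says that no other law is missing. Every finitely valued pseudo-ultrametric that satisfies the two inequalities is realized exactly by one finite FTS, for compositions of all sizes simultaneously. The label set of this FTS depends on the pseudo-ultrametric.

The core of the proof is Theorem 2. It embeds every finitely generated commutative monoid with antisymmetric divisibility into finite-state processes modulo bisimilarity, under synchronous product. The difficulty is that components cannot create new components or observe one another, yet their joint behavior must satisfy the prescribed equations and no others.

Three lines of earlier work are close to ours. The first concerns behavioral distances. Chen *et al.* [2] compute $d_f$ on a given FTS in polynomial time, and Gebler *et al.* [3], [4] bound the distance between composed probabilistic processes in terms of the distances between their components. To our knowledge, the whole space of compositions has not been characterized before, even for bisimilarity under synchronous product.

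The second line represents semigroups by sums of sets. Trnková [5] embedded every commutative semigroup in the semigroup of subsets of a direct power of $\mathbb N$. Her representation allows infinite sets and does not give finite-state systems. Embeddings in power semigroups of finite abelian groups and of finite semilattices were studied by Lau [6] and by Gould *et al.* [7]. Our treatment of finite monoids belongs to this line, although we use none of its results. Finite power semigroups cannot contain the infinite monoids that Theorem 2 also covers.

The third line supplies ideas for Lemma 4. That lemma combines auxiliary variables [8], gossip with bounded time-stamps [9], [10], and locally checked pointers [11]. We prove it in full.

Section II fixes the definitions, and Section III establishes the additional law. Section IV develops the representation of monoids. Section V contains the characterization and its consequences, and Section VI lists open questions. The longer proofs are in Appendix A.

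## II. FUZZY-TRANSITION SYSTEMS AND THEIR COMPOSITIONS

We write $\vee$ for supremum and $\wedge$ for infimum, and $\mathbb N$ includes $0$. A fuzzy subset of $S$ is a map $\mu:S\to[0,1]$, and $\mu(C)=\vee_{s\in C}\mu(s)$. We use Zadeh's notation $\frac{\mu(s_1)}{s_1}+\cdots+\frac{\mu(s_n)}{s_n}$ and put $\hat s=\frac1s$.

*Definition 1:* A *finite FTS* $(S,A,\delta)$ consists of finite sets $S$ of states and $A$ of labels, and a finite set $\delta(s,a)$ of nonempty fuzzy subsets of $S$ for each $s\in S$ and $a\in A$. It is *deterministic* if every $\delta(s,a)$ has exactly one member.

A *coupling* of $\mu$ and $\eta$ is a map $w:S\times S\to[0,1]$ with $\vee_t w(s,t)=\mu(s)$ and $\vee_s w(s,t)=\eta(t)$. Let $d$ be a $[0,1]$-valued pseudo-ultrametric on $S$. If $\mu(S)\ne\eta(S)$, put $\hat d(\mu,\eta)=1$. Otherwise, $\hat d(\mu,\eta)$ is the minimum of $\vee_{s,t}(d(s,t)\wedge w(s,t))$ over all couplings. Put

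$$\Delta(d)(s,t)=\vee_{a\in A}H_{\hat d}(\delta(s,a),\delta(t,a)),$$

where $H$ is the Hausdorff distance, with the empty set at distance $1$ from every nonempty set. Let $d_0=0$ and $d_{n+1}=\Delta(d_n)$. The *behavioral distance* is $d_f=\vee_n d_n$. We use three facts from [1].

(F1) The $d_n$ and $d_f$ are pseudo-ultrametrics, and $d_f=\Delta(d_f)$.

(F2) Call an equivalence relation a bisimulation if related states match each other's $a$-transitions, for each $a$, by fuzzy sets that agree on every class. Then $d_f(s,t)=0$ if and only if some bisimulation relates $s$ and $t$.

(F3) If $d$ vanishes on an equivalence relation and $\mu(C)=\eta(C)$ for all its classes $C$, then $\hat d(\mu,\eta)=0$.

Iterating the operators of [1] gives transitions on the set $S^+$ of nonempty tuples of states. Write $\mu_1\wedge\cdots\wedge\mu_n$ for the fuzzy set that gives $(t_1,\ldots,t_n)$ the degree $\wedge_i\mu_i(t_i)$.

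*Definition 2:* In the *product*, the $a$-transitions of $(x_1,\ldots,x_n)$ lead to the fuzzy sets $\mu_1\wedge\cdots\wedge\mu_n$ with $\mu_i\in\delta(x_i,a)$. In the *parallel composition*, a component with $\delta(x_i,a)=\emptyset$ instead contributes $\mu_i=\hat x_i$, provided that some component has an $a$-transition.

Fix either operator. Transitions preserve length, so any two tuples lie in a finite FTS and their distance is defined. Composition is concatenation of tuples, and permuting a tuple moves it by distance $0$. Theorem 5 of [1], applied to the tuples of bounded length, gives

$$d_f(xz,yz)\le d_f(x,y)\qquad(x,y,z\in S^+).\tag{1}$$

For states $s_1,\ldots,s_k$ and $u\in\mathbb N^k\setminus\{0\}$, let $s^u$ be a tuple consisting of $u_i$ copies of each $s_i$.

## III. A FURTHER LAW

An observation of bounded depth can count identical components only up to a threshold. Together with (1), this has the following consequence at unbounded depth.

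*Theorem 1:* For every finite FTS, either operator, and all $x,y,z\in S^+$,

$$d_f(x,xy)\le d_f(x,xyz).$$

Moreover, $d_f$ takes only finitely many values on $S^+\times S^+$.

*Proof:* See Appendix A. ∎

*Definition 3:* A $[0,1]$-valued pseudo-ultrametric $\rho$ on $\mathbb N^k\setminus\{0\}$ is *admissible* if

(L1) it takes finitely many values,

(L2) $\rho(u+w,v+w)\le\rho(u,v)$, and

(L3) $\rho(u,u+w)\le\rho(u,u+w+w')$,

for all nonzero $u,v$ and all $w,w'\in\mathbb N^k$.

*Example 1:* For $k=1$, let $\rho(u,v)$ be $0$ if $u-v$ is even and $1$ otherwise. Then (L1) and (L2) hold, but $\rho(1,2)>\rho(1,3)$. Thus (L3) does not follow from the other conditions.

## IV. REALIZABLE MONOIDS

Each threshold of an admissible $\rho$ defines a congruence on $\mathbb N^k$. In this section we represent the resulting quotient monoids by crisp systems.

### A. Machines and Closure Properties

All monoids are commutative and written additively. Homomorphisms must preserve addition but need not preserve $0$. We say that $x$ *divides* $y$ if $y=x+z$ for some $z$. A monoid is *$\mathcal J$-trivial* if divisibility is antisymmetric. Equivalently, $x+y+z=x$ implies $x+y=x$.

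An absorbing element is denoted by $\infty$. The *Rees quotient* by a nonempty ideal collapses that ideal to $\infty$. Submonoids, finite products, and Rees quotients preserve $\mathcal J$-triviality. We write $\mathcal P(R)$ for the monoid of nonempty finite subsets of $R$ under elementwise addition.

*Definition 4:* A *machine* has a finite set $Q$ of states, a finite alphabet, a nonempty set of $a$-successors for each state and letter $a$, and a color in $\{0,1\}$ for each state. A tuple in $Q^+$ moves on $a$ by moving every component on $a$. Its color is the maximum of the colors of its components.

*Bisimilarity* is the largest symmetric relation on $Q^+$ in which related tuples have equal colors and every $a$-successor of one is related to an $a$-successor of the other. Its classes form a commutative semigroup under concatenation. A monoid is *realizable* if it embeds in this semigroup for some machine.

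*Lemma 1:* Let the monoid $M$ be generated by a finite set $X$ containing $0$. Take finitely many homomorphisms $\omega_i:M\to\mathcal P(R_i)$, where the $R_i$ are realizable, and finitely many homomorphisms $\sigma_j:M\to\mathcal P(M)$ with $\sigma_j(x)\subseteq X$ for $x\in X$.

Call a symmetric relation on $M$ *stable* if, for related $x,y$ and all $i,j$, we have $\omega_i(x)=\omega_i(y)$ and every member of $\sigma_j(x)$ is related to a member of $\sigma_j(y)$. If every stable relation is contained in equality, then $M$ is realizable.

*Proof:* See Appendix A. ∎

In particular, a finitely generated monoid is realizable if its elements are separated by finitely many homomorphisms into monoids $R_i$ or $\mathcal P(R_i)$ with $R_i$ realizable.

For a finite set $E$, let $D_E$ consist of the subsets of $E$ and an absorbing element $\infty$. The sum of two subsets is their union if they are disjoint, and $\infty$ otherwise.

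*Lemma 2:* $D_E$ is realizable.

*Proof:* Two looping states of different colors realize $(\{0,1\},\vee)\cong D_\emptyset$. The monoid $\{0,1,2\}$ with addition truncated at $2$ embeds in $\mathcal P((\{0,1\},\vee)^2)$, by sending $j$ to the set of vectors with at most $j$ ones. For $E\ne\emptyset$, let $Y\subseteq\{0,1,2\}^E$ consist of the vectors with some coordinate $2$. It is an ideal, and $Y+Y=Y$. Hence $P\mapsto\{1_P\}\cup Y$ and $\infty\mapsto Y$ embed $D_E$ in $\mathcal P(\{0,1,2\}^E)$. ∎

An element is *nilpotent* if some positive multiple of it is absorbing. A monoid is *primary* if it has a finite generating set whose members are each cancellable or nilpotent. We need the classical subdirect decomposition (see [12]) in a form that preserves $\mathcal J$-triviality.

*Lemma 3:* Every finitely generated $\mathcal J$-trivial monoid embeds in a finite product of its primary $\mathcal J$-trivial quotients.

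*Proof:* See Appendix A. ∎

### B. Finite Monoids

To realize a finite monoid, we let components choose tiles that may fit together. The tiles must certify that a rewriting sequence exists, and a rewriting step must be invisible outside the tiles it affects.

Consider words of a fixed length $r$ over a finite alphabet, and a finite set of *rules*. A rule $h$ has a nonempty *scope* $K_h\subseteq\{1,\ldots,r\}$ and a binary relation on words indexed by $K_h$. Write $\lambda\to_h\lambda'$ if the restrictions of the two words to $K_h$ are related and the words agree elsewhere. Write $\alpha\Rightarrow\lambda$ if zero or more such steps lead from $\alpha$ to $\lambda$. Position $i$ *sees* rule $h$ if $i\in K_h$.

A *scheme* gives each rule $h$ a finite set $B_h$ of values, one of which is called blank. It gives each position $i$ a test on triples $(\alpha,\lambda,b)$ with $b\in\prod_hB_h$. The test depends only on $\alpha_i$, $\lambda_i$, and the values of the rules that $i$ sees. A triple is *accepted* if all positions accept it.

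*Lemma 4:* Every finite set of rules has a scheme with the following properties.

(C1) Position $i$ accepts if $\alpha_i=\lambda_i$ and all values that it sees are blank.

(C2) If $(\alpha,\lambda,b)$ is accepted, then $\alpha\Rightarrow\lambda$.

(C3) If $(\alpha,\lambda,b)$ is accepted and $\lambda\to_h\lambda'$, then $(\alpha,\lambda',b')$ is accepted for some $b'$ that differs from $b$ at most at $h$.

*Proof:* See Appendix A. ∎

We must also update partial arrangements of tiles, including those that cannot be completed.

*Lemma 5:* Fix the rules and a word $\alpha$. There are finite value sets $B_h$ and tests on pairs $(\lambda,b)$, local in the same sense, with the following properties.

(D1) Some pair $(\alpha,b)$ is accepted by all positions.

(D2) If all positions accept $(\lambda,b)$, then $\alpha\Rightarrow\lambda$.

(D3) If the positions in $K_h$ accept $(\lambda,b)$ and $\lambda\to_h\lambda'$, then they accept $(\lambda',b')$ for some $b'$ that differs from $b$ at most at $h$.

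*Proof:* See Appendix A. ∎

*Lemma 6:* Let $X$ be finite, and let $I\subseteq\mathbb N^X$ be upward closed with finite complement. Write $u\preceq v$ if $u+w\in I$ implies $v+w\in I$ for every $w\in\mathbb N^X$. There are a finite set $E$ and a homomorphism $\tau:\mathbb N^X\to\mathcal P(D_E)$ with $\tau(0)=\{\emptyset,\infty\}$ such that

(a) $E\in\tau(u)$ if and only if $u\in I$;

(b) $u\preceq v$ implies $\tau(u)\subseteq\tau(v)$.

*Proof:* See Appendix A. ∎

*Lemma 7:* Every finite $\mathcal J$-trivial monoid $M$ is realizable.

*Proof:* By Lemmas 1 and 3, we may assume that $M$ is primary. A cancellable element of a finite monoid is invertible, and here it must therefore be $0$. So $M$ is generated by a set $X$ of nilpotent elements.

Let $x\ne y$, where without loss of generality $x$ does not divide $y$. Then $y\ne\infty$. The set $I$ of vectors in $\mathbb N^X$ whose sum in $M$ does not divide $y$ is upward closed and has finite complement. Its homomorphism $\tau$ factors through $M$ by Lemma 6(b), and separates $x$ from $y$ by Lemma 6(a). Now apply Lemmas 1 and 2. ∎

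### C. Infinite Monoids

For $q\ge1$, define the submonoid

$$C_q=\{(0,0)\}\cup(\{1,2,\ldots\}\times\mathbb Z_q)$$

of $\mathbb Z\times\mathbb Z_q$. We call the two coordinates the *weight* and the *residue*. If $N$ has an absorbing element, let $R\odot N$ be the Rees quotient of $R\times N$ by $R\times\{\infty\}$.

*Lemma 8:* If $N$ is finite, $\mathcal J$-trivial, and has an absorbing element, then $C_q\odot N$ is realizable.

*Proof:* See Appendix A. ∎

*Example 2:* The proof splits an element of weight $w$ into three shares. The shares have weights at most $w$ that add up to $2w$, and their residues add up to the original residue. In $C_2$, the element $(3,0)$ can split into $(2,0),(2,0),(2,0)$. Any splitting of $(3,1)$ with the same weights contains a share $(2,1)$. An observer can then follow that share, and in this way reduce a difference of residues at any weight to one at weight at most $2$.

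*Lemma 9:* Every primary $\mathcal J$-trivial monoid is realizable.

*Proof:* See Appendix A. ∎

*Theorem 2:* Every finitely generated commutative $\mathcal J$-trivial monoid is realizable.

*Proof:* Combine Lemmas 1, 3, and 9. ∎

## V. COMPLETENESS OF THE LAWS

We now use possibility degrees to combine the machines for the different thresholds into one FTS.

*Theorem 3:* Fix either operator, and let $\rho$ be a $[0,1]$-valued pseudo-ultrametric on $\mathbb N^k\setminus\{0\}$. The following are equivalent.

(1) $\rho$ is admissible.

(2) Some finite FTS has states $s_1,\ldots,s_k$ with $d_f(s^u,s^v)=\rho(u,v)$ for all nonzero $u,v$.

(3) Some deterministic finite FTS has such states.

*Proof:* See Appendix A. ∎

The first consequence describes all valid inferences between distance bounds.

*Corollary 1:* Fix either operator and finitely many hypotheses $d_f(s^{u_j},s^{v_j})\le\epsilon_j$ with $\epsilon_j\in[0,1]$. Let $0\le\epsilon<1$. Allow the rewriting steps $u_j+w\leftrightarrow v_j+w$ for $w\in\mathbb N^k$ and $\epsilon_j\le\epsilon$. The hypotheses imply $d_f(s^u,s^v)\le\epsilon$ in all finite FTSs if and only if each of $u,v$ can be rewritten to a vector that is coordinatewise at least the other. For rational bounds, this is decidable.

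*Proof:* Suppose that the hypotheses hold, that $u$ rewrites to $v+w$, and that $v$ rewrites to $u+w'$. By (L2), the distance from $u$ to $u+w'+w$ is at most $\epsilon$. By (L3), so is the distance from $u$ to $u+w'$, and hence that from $u$ to $v$.

Conversely, the stated relation between $u$ and $v$ is a congruence with $\mathcal J$-trivial quotient. Let $\rho$ be $0$ on this congruence and $\min(\{1\}\cup\{\epsilon_j:\epsilon_j>\epsilon\})$ elsewhere. Then $\rho$ is admissible and satisfies the hypotheses. Theorem 3 therefore gives a counterexample for every unrelated pair.

Finally, the condition consists of two instances of Petri net coverability, which is decidable [13]. ∎

The second consequence concerns replication.

*Corollary 2:* Fix either operator. A sequence $a_1,a_2,\ldots$ in $[0,1]$ has the form $a_n=d_f(s^n,t^n)$ for two states of a finite FTS if and only if it takes finitely many values and

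$$a_n\le\vee_{j=1}^{l}\,a_{|i_j-i_{j-1}|}$$

for every $n$ and every sequence $0=i_0,i_1,\ldots,i_l=n$ of distinct elements of $\{0,\ldots,n\}$.

*Proof:* By (1), $d_f(s^it^{n-i},s^jt^{n-j})\le a_{|i-j|}$ for $i\ne j$. The ultrametric inequality and (L1) give necessity.

For sufficiency, give the edge $\{i,j\}$ of the complete graph on $\{0,\ldots,n\}$ the weight $a_{|i-j|}$. Let $\rho((i,n-i),(j,n-j))$ be the minimum, over paths from $i$ to $j$, of the largest weight on the path, with value $0$ for $i=j$. Put vectors with different coordinate sums at distance $1$. This is a finitely valued pseudo-ultrametric. Paths can be translated, so (L2) holds. In (L3), the right-hand side is $1$ unless $w=w'=0$. The hypothesis gives $\rho((n,0),(0,n))=a_n$, and Theorem 3 applies. ∎

*Example 3:* For any $q\ge2$, let $a_n=0$ if $q$ divides $n$, and $a_n=1$ otherwise. This sequence satisfies the condition. Hence there is a finite FTS in which $s^n$ and $t^n$ are bisimilar when $q$ divides $n$ and are at the largest possible distance for all other $n$. On the other hand, the path $0,5,2,7$ shows that every finite FTS satisfies

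$$d_f(s^7,t^7)\le d_f(s^3,t^3)\vee d_f(s^5,t^5),$$

although $7$ is not a sum of threes and fives.

## VI. CONCLUSION AND FUTURE WORK

We have characterized the spaces formed by the compositions of finitely many states of a finite FTS under either operator of [1]. Apart from finiteness of the set of distances, non-expansiveness and (L3) are the only constraints.

Three questions remain open. First, our systems are very large, and we have no useful bound on the smallest realization. Second, we treat one operator at a time, and expressions that mix the two may satisfy further laws. Third, the corresponding characterization for the discounted distance of [2] is not addressed here.

## APPENDIX A

*Proof of Theorem 1:* Call two natural numbers *$T$-close* if they are equal or both at least $T$. If $n$ and $n'$ are $jT$-close, then any splitting of $n$ into at most $j$ summands can be matched by a splitting of $n'$ with corresponding summands $T$-close. Indeed, if $n\ne n'$, some summand of $n$ is at least $T$. Truncate all summands at $T$, and then increase that summand until the total is $n'$.

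Write $x\equiv_Ty$ if each state has $T$-close multiplicities in $x$ and $y$. Let $\beta\ge1$ bound all $|\delta(s,a)|$. We show by induction on $n$ that $x\equiv_Ty$ implies $d_n(x,y)=0$ for $T=(\beta|S|)^n$. The case $n=0$ is trivial.

Suppose that $x\equiv_{\beta|S|T}y$. The same states occur in both tuples, so they enable the same labels. A transition of $x$ to $\mu$ chooses a fuzzy set for each component. By the splitting property, $y$ has a transition with the same label to some $\eta$ such that each pair (state, chosen fuzzy set) has $|S|T$-close multiplicities on the two sides.

Given $x'$ with $\mu(x')>0$, split again to obtain $y'$ such that each triple (state, chosen fuzzy set, target) has $T$-close multiplicities. Then $x'\equiv_Ty'$. Also $\eta(y')=\mu(x')$, because the same degrees enter the two minima. By symmetry, $\mu$ and $\eta$ agree on all $\equiv_T$-classes. Thus $\hat d_n(\mu,\eta)=0$ by (F3). Transitions of $y$ are matched in the same way, so $d_{n+1}(x,y)=0$.

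Now let $\epsilon=d_f(x,xyz)$. Repeated use of (1) and the ultrametric inequality gives

$$d_f(x,x(yz)^T)\le\epsilon,\qquad d_f(xy,x(yz)^Ty)\le\epsilon.$$

Since $x(yz)^T\equiv_Tx(yz)^Ty$ and $d_n\le d_f$, we get $d_n(x,xy)\le\epsilon$ for every $n$. This proves the inequality.

Let $\Theta$ consist of $0$, $1$, and the degrees that occur in $\delta$. Composition creates no new degrees. Rounding the entries of a coupling down to $\Theta$ preserves its marginals and does not increase its cost. By induction, every $d_n$ takes its values in the finite set $\Theta$, and so does $d_f$. ∎

*Proof of Lemma 1:* Take disjoint machines realizing the $R_i$. A tuple of length $n$ behaves as a single state of the $n$-fold product machine. By adjoining finitely many product machines, we may assume that each member of each $\omega_i(x)$, $x\in X$, is represented by a single state.

Add the elements of $X$ as new states of color $0$, and add a new letter for each $\sigma_j$ and each $\omega_i$. On these letters, $x\in X$ moves to the members of $\sigma_j(x)$ and to the representatives of $\omega_i(x)$, respectively. All unspecified transitions are loops. This does not change bisimilarity within any of the original machines.

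Consider a tuple over $X$ with sum $x\in M$. The sums of its $\sigma_j$-successors form exactly $\sigma_j(x)$, and the classes of its $\omega_i$-successors represent exactly $\omega_i(x)$. Hence tuples with equal sums are bisimilar. Conversely, the pairs of sums of bisimilar tuples form a stable relation, so bisimilar tuples have equal sums. Sending $x$ to the class of a tuple with sum $x$ is the required embedding. ∎

*Proof of Lemma 3:* By Rédei's theorem, the congruences on $\mathbb N^k$ satisfy the ascending chain condition [12]. If the lemma fails, choose a maximal congruence whose quotient $M$ is a counterexample. Some generator $x$ of $M$ is neither cancellable nor nilpotent.

The congruences $\theta_n=\{(y,z):y+nx=z+nx\}$ increase with $n$. Choose $n\ge1$ with $\theta_n=\theta_{2n}$. Neither $\theta_n$ nor the Rees congruence of $nx+M$ is equality, and both have $\mathcal J$-trivial quotients. By maximality, the lemma holds for these two quotients.

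The two congruences intersect in equality. Indeed, $(y+nx,z+nx)\in\theta_n$ implies $(y,z)\in\theta_{2n}=\theta_n$, that is, $y+nx=z+nx$. So $M$ embeds in the product of the two quotients, a contradiction. ∎

*Proof of Lemma 4:* We use induction on the number $m$ of rules. Call two distinct rules *adjacent* if their scopes meet. A position in no scope simply tests $\alpha_i=\lambda_i$. Different connected components of the adjacency graph act on disjoint positions and can be treated separately. We may therefore assume that the graph is connected and that the scopes cover all positions.

If $m=1$, the values are blank and the pairs $(\alpha',\lambda')$ with $\alpha'\Rightarrow\lambda'$. Position $i$ tests $\alpha_i=\lambda_i$ in the first case and $(\alpha_i,\lambda_i)=(\alpha_i',\lambda_i')$ in the second.

Let $m\ge2$. Number the rules modulo $m$, and write $[n]$ for the rule numbered by $n\in\mathbb Z$. By induction, choose a scheme $\mathcal C_n$ for the rules other than $[n]$, depending only on $[n]$. A *round* is a set $\{n_0,\ldots,n_0+m-1\}$ with $m\mid n_0$, and $n^-$ denotes the start of the round containing $n$.

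The idea is to divide a rewriting sequence into phases, where phase $n$ avoids rule $[n]$. Recent phases are certified by the schemes $\mathcal C_n$, and older ones are summarized by reports. We first allow infinite value sets.

*Step 1: Values and tests.* A value for $h$ consists of the following data:

- a clock $c_h\in\mathbb Z$;
- for each $n\ge c_h-2m$ with $[n]\ne h$, a value $b_h^n$ for $h$ in $\mathcal C_n$, which is blank if $n>c_h$;
- for each $n$ with $c_h-2m\le n<c_h$, a *report* $R_h^n$, which is either $*$ or a pair of words on $K_{[n]}$, and a simple path $\pi_h^n$ from $h$ to $[n]$ in the adjacency graph.

For every round with start $n_0\ge c_h-2m$, the value must satisfy the following condition.

(R) If $n_0+m>c_h$, none of its reports for that round is $*$. If $n_0+m\le c_h$, these reports are either all $*$ or all restrictions of one pair $(\alpha',\lambda')$ with $\alpha'\Rightarrow\lambda'$.

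Let $t_i$ be the largest clock seen by position $i$. This position accepts if there are letters $\lambda_i^n$ for $n\ge t_i-2m$, with $\lambda_i^n=\lambda_i$ for $n>t_i$, such that the following hold for every $n\ge t_i-2m$.

(T1) In $\mathcal C_n$, position $i$ accepts the letters $\lambda_i^n,\lambda_i^{n+1}$ with the values $b_h^n$.

(T2) Suppose that $i$ sees $h$ and $g$, that $n<c_h$, and that $\pi_h^n$ begins with $h,g$. Then $n<c_g$, $R_g^n=R_h^n$, and $\pi_g^n$ is $\pi_h^n$ without its first vertex.

(T3) Suppose that $i$ sees $[n]$, that $n<c_{[n]}$, and that $n^-\ge t_i-2m$. If $R_{[n]}^n=*$, then $\alpha_i=\lambda_i^{n^-}$. Otherwise, the entry of $R_{[n]}^n$ at $i$ is $(\alpha_i,\lambda_i^{n^-})$.

The blank value has clock $0$, all $b_h^n$ blank, all reports $*$, and all paths in a fixed spanning tree. Taking every $\lambda_i^n=\alpha_i$ proves (C1).

*Step 2: Proof of (C2).* Take an accepted triple, fix the witnessing letters, and let $c$ be the largest clock. All tests apply to the indices $n\ge c-2m$. By (T1) and induction,

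$$\lambda^n\Rightarrow\lambda^{n+1}\qquad(n\ge c-2m).$$

If $c-2m\le n<c_h$, then (T2) shows that every rule on $\pi_h^n$ has clock greater than $n$ and holds the same report. In particular,

$$c_{[n]}>n\quad\text{and}\quad R_h^n=R_{[n]}^n.\tag{2}$$

Apply this to a rule with clock $c$ and to $n=c-m,\ldots,c-1$. It follows that every clock exceeds $c-m$.

Let $n_1$ be the multiple of $m$ in $(c-2m,c-m]$. A rule with clock $c$ holds all reports of the round starting at $n_1$. Since the scopes cover all positions, (R), (2), and (T3) give $\alpha\Rightarrow\lambda^{n_1}$. Consequently,

$$\alpha\Rightarrow\lambda^n\qquad(n\ge n_1).\tag{3}$$

As $\lambda^{c+1}=\lambda$, this proves (C2).

*Step 3: Proof of (C3).* Keep this notation, so that $c_h$ and $t_i$ refer to the old clocks, and suppose that $\lambda\to_h\lambda'$. Let $e=\max_{i\in K_h}t_i$. Then $e=c_g$ for a rule $g$ equal or adjacent to $h$. The new clock of $h$ is $e'=e+1$ if $[e]=h$, and $e'=e$ otherwise. Thus $[e']\ne h$. Discard the entries of $h$ with index below $e'-2m$.

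The word $\lambda^{e'+1}$ agrees with $\lambda$ on $K_h$. Apply the given rewriting step to it, and update $b_h^{e'}$ by (C3) for $\mathcal C_{e'}$. For $i\in K_h$ and $n>e'$, replace $\lambda_i^n$ by $\lambda_i'$. At these positions, (T1) is unchanged for $n<e'$, holds for $n=e'$ by the update, and holds for $n>e'$ by (C1) for $\mathcal C_n$. Positions outside $K_h$ see no change.

For $c_h\le n<e$, give $h$ the report $R_g^n$ and the path obtained by prefixing $h$ to $\pi_g^n$. Every rule on $\pi_g^n$ has old clock greater than $n$. Hence the new path is simple and $[n]\ne h$. If $e'=e+1$, let $R_h^e$ be the restriction of $(\alpha,\lambda^{e^-})$ to $K_h$, with the one-vertex path. All other entries are kept. Then (T2) holds. So does (T3), since no letter $\lambda_i^n$ with $n\le e'$ has changed.

It remains to check (R) for a round with start $n_0\ge e'-2m$. If $n_0+m\le c_h$, its reports are unchanged. Otherwise $n_0>c_h-m>c-2m$, so $n_0\ge n_1$. By (2), the reports of $h$ for this round with index below $e$ are those of $g$.

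If $n_0+m\le e$, condition (R) is inherited from $g$. If $n_0+m>e$, none of these reports is $*$, by (R) for $g$. By (2), (T3), and the choice of $R_h^e$, all reports of $h$ for this round are then restrictions of $(\alpha,\lambda^{n_0})$. Thus (R) follows from (3).

*Step 4: Finiteness.* Add to each test the requirement that the clocks it sees differ by less than $m$. This holds for blanks and, by Step 2, for all accepted triples. So (C1)–(C3) are preserved.

Each test is invariant under shifting all clocks and indices by a common multiple of $m$. Identify two values of a rule if they differ by a shift by a multiple of $2m^2$. Finitely many values remain. Let a position accept a tuple of classes if it accepts some representatives of them.

We claim that an accepted triple of classes has representatives accepted by all positions simultaneously. For adjacent rules, the clock difference used by a position that sees both lies in $(-m,m)$ and is determined modulo $2m^2$. It is therefore the same at all such positions. Around a simple cycle, these differences add up to a multiple of $2m^2$ of absolute value less than $m^2$, and hence to $0$. So we can choose representatives that realize all the differences. At each position, they are a common shift of representatives that it accepts.

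This proves the claim, and (C1)–(C3) pass to the finite scheme. ∎

*Proof of Lemma 5:* Start with the scheme of Lemma 4, and call its values *base values*. Let $m$ be the number of rules. A *refutation* for $h$ is an assignment of base values to $h$ and its adjacent rules that does not extend to any accepted triple with first word $\alpha$.

A new value for $h$ is a base value together with an optional *alarm* $(n,\xi)$. Here $n\in\mathbb Z_{m+1}$, and $\xi$ is either a refutation for $h$ or a rule adjacent to $h$. Position $i$ makes two tests.

1. The base test accepts $\alpha_i$, some letter $\lambda_i^0$, and the base values. If $i$ sees no alarm, we require $\lambda_i^0=\lambda_i$.
2. Consider each alarm $(n,\xi)$ that $i$ sees. If $\xi$ is a refutation, it agrees with the base values seen by $i$. If $\xi$ is a rule seen by $i$, that rule has an alarm numbered $n-1$.

Blank base values without alarms give (D1).

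If all positions accept, then the base values are accepted with $(\alpha,\lambda^0)$. Hence no alarm contains a refutation, and each alarm points to another alarm. If there were any alarm, there would be a cycle of at most $m$ pointers. This contradicts the numbering modulo $m+1$. So there are no alarms, $\lambda=\lambda^0$, and (D2) follows from (C2).

For (D3), use the first of the following cases that applies.

- If $h$ has an alarm, change nothing.
- If an adjacent rule $g$ has an alarm numbered $n$, give $h$ the alarm $(n+1,g)$.
- If the base values of $h$ and its adjacent rules form a refutation $\xi$, give $h$ the alarm $(0,\xi)$.

In these three cases, the positions in $K_h$ accept any new letters, using their old witnesses $\lambda_i^0$.

In the remaining case, these positions see no alarm, and the base values that they see extend to an accepted triple with first word $\alpha$. Replace the second word of that triple on $K_h$ by $\lambda$. The triple remains accepted, and (C3) supplies the new base value of $h$. ∎

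*Proof of Lemma 6:* If $0\in I$, take $E=\emptyset$ and let $\tau$ be constant. Otherwise, write $|u|$ for the coordinate sum of $u$, and choose $L\ge1$ such that $|u|\ge L$ implies $u\in I$. For $u\notin I$, put

$$g(u)=\max\{|w|:u+w\notin I\}\le L-1.$$

*Step 1: A rewriting system.* Take $r=L^L$ positions. A *piece* is a nonempty set of positions together with a type in $X$. The type of a set of pieces is the vector in $\mathbb N^X$ that counts their types. We apply $g$, $\preceq$, and membership in $I$ to sets of pieces through their types.

A *layout* is a partition of all positions into pieces. It is *good* if every subset $Y\notin I$ of its pieces leaves at least $L^{g(Y)}$ positions uncovered. In particular, a good layout belongs to $I$. Fix a layout $\alpha$ with $L$ pieces of size $L^{L-1}$. It is good.

A *move* on a nonempty set $K$ of positions replaces a partition $J$ of $K$ into pieces as follows. Choose $v$ with $J\preceq v$ and $1\le|v|\le L$. Split $K$ into $|v|$ possibly empty parts, each of size at least $\lfloor|K|/L\rfloor$. Assign types to them according to $v$, and discard the empty parts.

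Moves preserve goodness. To see this, keep the empty parts for the moment, and call the new family $J'$. Consider $Y\cup Y'\notin I$, where $Y$ consists of pieces outside $K$ and $Y'\subseteq J'$.

If $Y'=\emptyset$, nothing has changed. If $Y'=J'$, then $Y\cup J\notin I$ covers the same positions and $g(Y\cup J)\ge g(Y\cup J')$. Otherwise, let $n$ be the number of positions outside $K$ not covered by $Y$. Then $Y\cup Y'$ leaves at least

$$n+\lfloor|K|/L\rfloor\ge\lfloor(n+|K|)/L\rfloor\ge L^{g(Y)-1}\ge L^{g(Y\cup Y')}$$

positions uncovered, as required.

Encode a layout by writing at each position the piece that covers it. For each nonempty $K$, take one rule with scope $K$, consisting of the moves on $K$. Apply Lemma 5 to these rules and $\alpha$. Every word accepted by all positions encodes a good layout.

*Step 2: Tiles.* Let $E$ be the disjoint union of the set of positions and of copies $B_h^{ij}$ of $B_h$, one for each rule $h$ and each ordered pair of distinct $i,j\in K_h$. Define $E_i(b)\subseteq E$ to consist of $i$, the element $b_h$ of each $B_h^{ij}$, and all elements other than $b_h$ of each $B_h^{ji}$.

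For $i\ne j$, the sets $E_i(b)$ and $E_j(b')$ are disjoint exactly when $b$ and $b'$ agree on the rules seen by both positions. Put $E_K(b)=\bigcup_{i\in K}E_i(b)$. This set does not depend on the value of the rule with scope $K$. It equals $E$ exactly when $K$ contains all positions.

A *tile* of type $x$ is a set $E_P(b)$, where $P$ is a piece of type $x$ and every $i\in P$ accepts that piece with $b$. Let $\tau(x)$ consist of these tiles, $\emptyset$, and $\infty$. Extend $\tau$ additively, with $\tau(0)=\{\emptyset,\infty\}$. Apart from $\emptyset$ and $\infty$, the members of $\tau(u)$ are exactly the sets $E_K(b)$ such that $K$ has a partition $J$ into pieces of total type at most $u$ and every $i\in K$ accepts its piece with $b$.

Consider such a member, and let $u\preceq v$. Then $J\preceq v$. We have $v\ne0$, since a maximal $w\notin I$ satisfies $J+w\in I$. Choose $v'\le v$ with $|v'|=\min(|v|,L)$. Either $v'=v$ or $v'\in I$, so $J\preceq v'$. Make a move on $K$ using $v'$. By (D3), the new pieces are accepted after changing only the value of the rule with scope $K$. Hence $E_K(b)\in\tau(v)$, which proves (b).

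If $E\in\tau(u)$, then some good layout has type at most $u$, so $u\in I$. Conversely, $E\in\tau(\alpha)$ by (D1), and $\alpha\preceq u$ for every $u\in I$. Thus (a) follows from (b). ∎

*Proof of Lemma 8:* For $(w,c)\in C_q$, let $\mathrm{Sp}(w,c)$ be the set of triples $((w_j,c_j))_{j=1}^3\in C_q^3$ such that

$$w_j\le w,\qquad w_1+w_2+w_3=2w,\qquad c_1+c_2+c_3=c.$$

We claim that $\mathrm{Sp}:C_q\to\mathcal P(C_q^3)$ is a homomorphism. Since $\mathrm{Sp}(0)=\{0\}$, it suffices to show that

$$\mathrm{Sp}(x_1+\cdots+x_w)=\mathrm{Sp}(x_1)+\cdots+\mathrm{Sp}(x_w)$$

when every $x_l$ has weight $1$. The inclusion $\supseteq$ is immediate.

Given a triple on the left, let $w-w_j$ of the summands omit coordinate $j$. These three numbers add up to $w$. Each summand contributes weight $1$ to its other two coordinates, which gives the required weights.

Join each summand to the two coordinates it uses. Any two summands share a coordinate, so this bipartite graph on the summands and the coordinates of positive weight is connected. We need residues on its edges with prescribed sums at its vertices. The prescribed sums on each side total $c$. A solution is obtained by putting $0$ outside a spanning tree and determining the remaining edges by successively removing leaves. This proves the claim.

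Let $M=C_q^3\odot N$. It is generated by the finite set $X$ of images of pairs $(u,n)$ in which each $u_j$ has weight at most $1$. For $j=1,2,3$, define

$$\sigma_j(u,n)=\mathrm{Sp}(u_j)\times\{n\},\qquad\sigma_j(\infty)=\{\infty\}.$$

These are homomorphisms, and they send elements of $X$ to subsets of $X$. Let $\bar C_q$ be the Rees quotient of $C_q$ by the elements of weight at least $3$. Let $\omega:M\to\bar C_q^3\odot N$ be the natural map. Its target is realizable by Lemma 7.

Suppose that a stable relation contains a pair of distinct elements. They have the same image under $\omega$, so they have the form $(u,n),(u',n)$ with $n\ne\infty$. Choose such a pair and an index $j$ with $u_j\ne u_j'$ so that the weight $w$ of $u_j$ is least. Equality under $\omega$ forces $w\ge3$. Hence some $v\in\mathrm{Sp}(u_j)$ has all three weights less than $w$.

By stability, $(v,n)$ is related to some $(v',n)$ with $v'\in\mathrm{Sp}(u_j')$. Each member of $\mathrm{Sp}(u_j)$ determines $u_j$, so $v\ne v'$. This contradicts minimality. Lemma 1 now shows that $M$ is realizable, and $C_q\odot N$ embeds in $M$. ∎

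*Proof of Lemma 9:* We may assume that the monoid $M$ has more than one element. Let $F$ and $Z$ be its cancellable and nilpotent generators. Adjoining inverses of the members of $F$ embeds $M$ in a monoid $\bar M$. Let $U$ be the subgroup of $\bar M$ generated by $F$, and let $N=\bar M/U$ be the monoid of orbits.

The monoid $N$ is generated by finitely many nilpotent elements. It is therefore finite and $\mathcal J$-trivial, and so it is realizable by Lemma 7. If $Z\ne\emptyset$, the element $\infty$ is alone in its orbit. By Lemma 1, it suffices to separate the elements of $M$ within each other orbit $a$ by finitely many homomorphisms from $M$ into power monoids of realizable monoids. Fix such an orbit $a$.

*Step 1: Coordinates.* Let $H\le U$ be the stabilizer of the points of $a$, and put $G=U/H$. Choose a base point in every orbit that divides $a$. The stabilizer of such an orbit is contained in $H$. Thus each of its points $x$ has a well-defined displacement $\gamma(x)\in G$ from the base point. We have $\gamma(x+g)=\gamma(x)+g$ in $G$ for $g\in U$, and $\gamma$ is injective on $a$.

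Suppose that $f,f'$ are sums of members of $F$ and that $f+f'\in H$. For $x\in a\cap M$, the equality $x+f+f'=x$ gives $x+f=x$, so $f\in H$. Consequently, no nonempty sum of nonzero images of members of $F$ has finite order in $G$.

Gordan's theorem [14] states that if finitely many rational vectors have no nontrivial nonnegative linear relation, then some rational linear form is positive on all of them. It gives a homomorphism $\ell_0:G\to\mathbb Z$ that is positive on those nonzero images.

Write $G$ as a product of cyclic groups, with integer coordinates $\ell_i$ and finite coordinates $\chi_j$. For a sufficiently large integer $B$, the maps $(\ell_0,0)$, $(B\ell_0+\ell_i,0)$, and $(\ell_0,\chi_j)$ are jointly injective. Each is a homomorphism $\theta:G\to\mathbb Z\times\mathbb Z_q$, for some $q\ge1$, that sends $F$ into $C_q$. Fix one such $\theta$. We construct a homomorphism on $M$ whose value at $x\in a\cap M$ determines $\theta\gamma(x)$.

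*Step 2: An exchange property.* A *token* is a pair $(z,y)$ with type $z\in Z$ and $y\in C_q\setminus\{0\}$. For a finite multiset $J$ of tokens, let $z(J)\in M$ and $y(J)\in C_q$ be the two sums. Let $w(J)$ be the weight of $y(J)$, and let $[J]$ be the orbit of $z(J)$.

Call $J$ *relevant* if $[J]$ divides $a$. In that case, let $\mathrm{len}(J)$ be the largest number of terms in a sum of members of $Z$ that lies in $[J]$. By nilpotence, these lengths are bounded by some $L\ge1$, and the empty multiset has length $0$. Among relevant multisets, adding a token strictly increases the length.

The *excess* of a relevant $J$ is $e(J)=y(J)-\theta\gamma(z(J))$, and $e_1(J)$ is its first coordinate. Only finitely many sums $z(J)$ occur, so $|e_1(J)-w(J)|\le\Gamma$ for some integer $\Gamma$. Put $W=L+(L+1)\Gamma$. Choose $J_0$ with $[J_0]=a$ and with all tokens of weight $W^L+\Gamma$. Call $J$ *good* if

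$$[J]=a,\qquad e(J)=e(J_0),\qquad e_1(Y)\ge W^{\mathrm{len}(Y)}\ \text{ for every nonempty }Y\le J.$$

Then $J_0$ is good. Good multisets have bounded total weight, so the set $X$ of tokens that occur in them is finite.

We claim the following. Let $J$ be contained in a good multiset, and let $z_1+\cdots+z_j=z(J)+g$ with $z_i\in Z$ and $g\in U$. Then there is a multiset $J'$ with types $z_1,\ldots,z_j$ such that

$$y(J')=y(J)+\theta(g),\quad\text{and $J'+Y$ is good whenever $J+Y$ is good.}\tag{4}$$

If $J$ is empty, then $j=0$ and $g=0$, and there is nothing to prove. Otherwise $1\le j\le L$. The required value of $y(J')$ gives $e(J')=e(J)$, so its weight is at least $W-\Gamma\ge L$. Distribute this weight so that each new token receives at least $\lfloor w(J')/L\rfloor$. Choose any residues with the required sum.

Suppose that $J+Y$ is good, and let $Y'\le Y$. Then $J'+Y'$ has the same orbit and excess as $J+Y'$. It remains to check the inequality for $J''+Y'$, where $J''$ is a nonempty proper part of $J'$. With $l=\mathrm{len}(J''+Y')<\mathrm{len}(J'+Y')$, we have

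$$w(J''+Y')\ge\left\lfloor\frac{w(J'+Y')}{L}\right\rfloor\ge\left\lfloor\frac{W^{l+1}-\Gamma}{L}\right\rfloor\ge W^l+\Gamma.$$

Thus $e_1(J''+Y')\ge W^l$, which proves the claim. In particular, $J'\in\mathbb N^X$.

*Step 3: The homomorphism.* Let $I\subseteq\mathbb N^X$ consist of the good multisets and the irrelevant ones. Its complement is finite. It is upward closed, because adding a token to a good or irrelevant multiset gives an irrelevant one. The multisets in (4) satisfy $J\preceq J'$. Take $E$ and $\tau$ from Lemma 6.

The pairs $([J],p)$ with $J\in\mathbb N^X$ and $p\in\tau(J)$ form a submonoid $N_1$ of $N\times D_E$. Call a pair *live* if it divides $(a,E)$ in $N_1$. The other pairs form an ideal containing $(0,\infty)$. Let $N_2$ be the Rees quotient by this ideal. It is finite and $\mathcal J$-trivial, so $R=C_q\odot N_2$ is realizable by Lemma 8.

If $p\in\tau(J)$ and $([J],p)$ is live, there is $Y$ with $[J+Y]=a$ and $E\in\tau(J+Y)$. By Lemma 6(a), $J+Y$ is good.

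For $c\in\mathbb N^Z$ and $f\in\mathbb N^F$, let $\omega(c,f)\subseteq R$ consist of $\infty$ and the images of all elements

$$\bigl(y(J)+\theta(f),\,([J],p)\bigr),\qquad J\in\mathbb N^X\text{ has types }c,\quad p\in\tau(J).\tag{5}$$

Here and below, $c$ and $f$ also denote their sums in $M$. Since $\tau$ is a homomorphism, so is $\omega$.

Suppose that $c+f=c'+f'$ in $M$, and consider an element (5) other than $\infty$. Its pair is live, so the exchange property applies to $J$, $c'$, and $g=f-f'$. It gives $J'$ with $[J']=[J]$ and $y(J')+\theta(f')=y(J)+\theta(f)$. Also $p\in\tau(J')$ by Lemma 6(b). Hence $\omega(c,f)\subseteq\omega(c',f')$. By symmetry, $\omega$ factors through $M$.

Finally, let $x=c+f$ lie in $a$. In any element (5) other than $\infty$, the multiset $J$ has orbit $a$ and is contained in a good multiset, so it is itself good. The first entry of that element is therefore

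$$y(J)+\theta(f)=e(J_0)+\theta\gamma(x).$$

At least one such element exists: exchange $J_0$ for a good multiset with types $c$, and take $p=E$. Thus $\omega(x)$ determines $\theta\gamma(x)$, as required. ∎

*Proof of Theorem 3:* Clearly (3) implies (2). Inequality (1) and Theorem 1 show that (2) implies admissibility. It remains to realize an admissible $\rho$ by a deterministic finite FTS.

Let $\epsilon_1,\ldots,\epsilon_l$ be the positive values of $\rho$. For each $j$, relate nonzero $u,v$ if $\rho(u,v)<\epsilon_j$, and relate $0$ only to itself. This is a congruence on $\mathbb N^k$ by (L2) and the ultrametric inequality. Its quotient is $\mathcal J$-trivial by (L3).

By Theorem 2, after adjoining product machines if necessary, there is a machine with states $p_{j1},\ldots,p_{jk}$ such that $p_j^u$ and $p_j^v$ are bisimilar exactly when $\rho(u,v)<\epsilon_j$. Take the disjoint union of these machines, using loops for missing letters. Add a state $\bot$ of color $1$ with a loop on every letter. All tuples containing $\bot$ are bisimilar.

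The FTS has these states and new states $s_1,\ldots,s_k$. Its labels are the letters of the machine and new labels $o,1,\ldots,l$. The transitions are as follows.

- On a letter, a machine state moves to the characteristic function of its successor set.
- On $o$, a machine state of color $1$ moves to $\frac{0.5}{\bot}$.
- On $j$, the state $s_i$ moves to $\frac{1}{\bot}+\frac{\epsilon_j}{p_{ji}}$.
- In every other case, the transition leads to $\hat\bot$.

This FTS is deterministic, so the two operators coincide on it.

Bisimilar tuples of machine states have distance $0$ by (F2). Conversely, suppose that two tuples of machine states have distance less than $1$. The label $o$ shows that their colors agree. A coupling of two characteristic functions has an entry $1$ in each row and each column indexed by their supports. Hence, on each letter, every successor of either tuple is at distance less than $1$ from a successor of the other. The tuples are therefore bisimilar. So tuples of machine states that are not bisimilar have distance $1$.

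Let $\mu_j$ and $\eta_j$ be the targets of $s^u$ and $s^v$ on label $j$. The other labels contribute $0$, so (F1) gives

$$d_f(s^u,s^v)=\vee_j\,\hat d_f(\mu_j,\eta_j).$$

In $\mu_j$, the tuple $(\bot,\ldots,\bot)$ has degree $1$, and the rest of the support has degree $\epsilon_j$. Every tuple in the support except $p_j^u$ contains $\bot$. The corresponding statements hold for $\eta_j$ and $p_j^v$.

If $p_j^u$ and $p_j^v$ are bisimilar, then $\hat d_f(\mu_j,\eta_j)=0$ by (F3). Otherwise one of them, say $p_j^u$, is not bisimilar to $\bot$. It is then at distance $1$ from the entire support of $\eta_j$, so every coupling costs at least $\epsilon_j$. The coupling $w(x,y)=\mu_j(x)\wedge\eta_j(y)$ costs at most $\epsilon_j$. Therefore

$$d_f(s^u,s^v)=\vee\{\epsilon_j:\rho(u,v)\ge\epsilon_j\}=\rho(u,v).\qquad∎$$
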